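# WHICH GRADIENTS MATTER? SHORT PROOFS FOR OPTIMAL SHARED ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one coefficient schedule must serve several spectral laws, three recent theorems determine which laws have the same optimal program, what sharing costs, and how many laws certify the minimax program. We give shorter, self-contained proofs of all three at full strength. Each starts from the risk gradients of the competing laws at one oracle program, which lie in a subspace of dimension at most $r=\min\{K,2(K-T)\}$. Counting polynomial degrees gives the rank of the oracle map. Eliminating affine dependences among the gradients reduces any certificate to $r+1$ laws, and completing a square shows that the best certificate yields a minimax program. One inequality, valid for every candidate program, gives both the local price and the local value of every certificate. The proofs need no minimax theorem, subdifferential rule, supporting hyperplane, or location of polynomial zeros.

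## 1 INTRODUCTION

A fixed coefficient schedule acts on a positive-definite quadratic through a residual polynomial, its *program*. Anonymous (2026), hereafter *the source*, studies the best depth-$K$ program when the spectral law is known only through its moments up to degree $2T$. Its main results are a description of same-program fibers and their local price, an attainable minimax continuation, and a sharp certificate size. The same integer $r$ appears in all three.

Can one calculation explain every appearance of $r$? Take $T=2$ and $K=3$, and let $1+c_1\lambda+c_2\lambda^2+c_3\lambda^3$ be optimal for a positive density. Change the fifth and sixth moments by $\delta_5$ and $\delta_6$. Half the gradient of the new risk at the old optimum is

$$
(0,\;\; c_3\delta_5,\;\; c_2\delta_5+c_3\delta_6)^\top. \tag{1}
$$

Because $c_3\ne0$, these vectors span a plane, so the optimal program can move in two directions. Any four vectors in a plane are affinely dependent. If the reference law is a mixture of four laws, we can therefore shift weight along a dependence until one law disappears, without changing the optimal program. One of the two directions of this shift does not weaken the mixture's lower bound. Three laws suffice, and gradients forming an equilateral triangle in the risk metric show that two may not.

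**Contributions.** We turn this calculation into proofs of the source's Theorems 1–3, whose numbering we keep. For Theorem 1, a degree count replaces a case analysis of minors, and the price follows without expanding the oracle map or locating the minimizer. For Theorem 2, one elimination replaces two separate support arguments. It also makes the search for a best certificate compact, so that duality reduces to completing a square. For Theorem 3, the estimate already proved for Theorem 1 replaces a second asymptotic analysis.

**Scope.** The theorems are the source's; our contribution is their proofs. We use no lemma of the source and prove the classical steps as well. Convexity of the uncertainty set turns out to be unnecessary in Theorems 1 and 2, so we omit it.

**Related work.** The source contains the only earlier proofs of these theorems that we know. We retain its normal-equation identity, its argument that an oracle has full degree, its conversion between mixture weights and priors, and its simplex family of densities. Our two-sided risk comparison is close to its Proposition E.1, and its Appendix E.2 averages a local expansion over two regimes.

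The remaining techniques are classical. Elimination along an affine dependence is the step behind Carathéodory's theorem and basic solutions of linear programs. For support bounds and linear programming in optimal design, see Elfving (1952), Pukelsheim (1980), and Harman and Jurík (2008); Sagnol (2011) treats multiresponse duality. Testing an optimal mixture by adding a point of small weight comes from the equivalence theorem (Kiefer and Wolfowitz, 1960; Whittle, 1973), and the source uses it for noisy observations in its Appendix C.1. The pairwise-distance bound on variance is familiar from proofs of the inequality of Jung (1901); see also Lim and McCann (2022). The momentum recurrence is that of kernel polynomials (Stiefel, 1958; Fischer, 1996; Pedregosa and Scieur, 2020).

## 2 PROBLEM SETUP

### 2.1 Programs and Relative Risk

Fix integers $0\le T<K$, an interval with $0<a<b$, and an offset $\tau\ge0$. A *law* $\nu$ is a probability measure on $[a,b]$, with moments $m_j=\int\lambda^j d\nu$. All laws under comparison share $m_0,\dots,m_{2T}$. Put

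$$
x=(m_{2T+1},\dots,m_{2K})\in\mathbb R^d,\qquad d=2(K-T),\qquad r=\min\{K,d\},
$$

and call $x$ *feasible* if it comes from such a law.

The depth-$t$ programs are $\mathcal A_t=\{p:\deg p\le t,\ p(0)=1\}$, with risk $R_\nu(p)=\int p^2d\nu$. A minimizer is an *oracle*. The depth is $K$ unless stated otherwise, and $R^\star(\nu)$ is the minimum risk at that depth. We identify $p_c=1+\sum_{j=1}^Kc_j\lambda^j$ with $c\in\mathbb R^K$. Risks depend on $\nu$ only through $x$, so we use either as an index.

Let $H(x)=(m_{i+j})_{i,j=1}^K$ and $g_x(c)=(\int\lambda^ip_c\,d\nu)_{i=1}^K$. Then

$$
R_x(c+e)=R_x(c)+2g_x(c)^\top e+e^\top H(x)e. \tag{2}
$$

Since $H(x)\succeq0$, a program $c$ is an oracle exactly when $g_x(c)=0$. If $H(x)\succ0$, minimizing over $e$ gives the unique oracle and its risk, starting from any $c$:

$$
c(x)=c-H(x)^{-1}g_x(c),\qquad R^\star(x)=R_x(c)-g_x(c)^\top H(x)^{-1}g_x(c). \tag{3}
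$$

On a family $\mathcal M$ where $\zeta(\nu)=R^\star(\nu)+\tau$ is positive, define

$$
\ell_\nu(c)=\frac{R_\nu(c)+\tau}{\zeta(\nu)},\qquad F(c)=\sup_{\nu\in\mathcal M}\ell_\nu(c),\qquad V_\tau(\mathcal M)=\inf_cF(c). \tag{4}
$$

For a set $X$ of feasible vectors, $V_\tau(X)$ refers to the laws with $x\in X$.

### 2.2 The Gradient Identity

Let $c^0$ be an oracle of a law $\nu_0$ with vector $x_0$. Write $c^0_j$ for the coefficient of $\lambda^j$ in $p_{c^0}$, so that $c^0_0=1$ and $c^0_j=0$ outside $0\le j\le K$. Define the $K\times d$ matrix $B_{i,h}=c^0_{h-i}$, where $1\le i\le K$ and $2T<h\le2K$.

Since $g_{x_0}(c^0)=0$, the $i$th entry of $g_x(c^0)$ equals $\int\lambda^ip_{c^0}\,d(\nu-\nu_0)$. The shared moments cancel, leaving

$$
g_x(c^0)=B(x-x_0)\qquad\text{for every feasible }x. \tag{5}
$$

No invertibility is needed here. The source uses this identity for fibers. We also apply it at the oracle of an arbitrary mixture.

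## 3 GEOMETRY FROM THE GRADIENT

How does the gradient (5) affect a shared program? Its vanishing decides whether the oracle changes, and its spread across the family determines the leading cost.

**Theorem 1 (Fibers and local price).** *Suppose $x_0$ is interior to the feasible set, $H_0=H(x_0)\succ0$, and $\zeta_0=\zeta(x_0)>0$. Let $c^0=c(x_0)$ and $\mathsf S=-H_0^{-1/2}B/\sqrt{\zeta_0}$.*

(a) Fibers and rank. *Whenever $x$ is feasible and $H(x)\succ0$,*

$$
c(x)=c^0\iff B(x-x_0)=0. \tag{6}
$$

*Moreover, $Dc(x_0)=-H_0^{-1}B$, and this matrix has rank $r$.*

(b) Price. *Let $U\subset\mathbb R^d$ be nonempty and compact, and put $c_y=c^0+\rho\sqrt{\zeta_0}H_0^{-1/2}y$. There is a constant $C$ such that, for all small $\rho>0$, all $u\in U$, and all $y\in\mathbb R^K$,*

$$
\left|\frac{\ell_{x_0+\rho u}(c_y)-1}{\rho^2}-\|y-\mathsf Su\|^2\right|\le C\rho\,\bigl(1+\|y-\mathsf Su\|^2\bigr). \tag{7}
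$$

*Consequently,*

$$
V_\tau(x_0+\rho U)-1=\rho^2\min_y\max_{u\in U}\|y-\mathsf Su\|^2+O(\rho^3). \tag{8}
$$

Part (a) gives the fiber dimension $d-r=\max\{K-2T,0\}$. The rank is visible in the transpose: $B^\top$ multiplies a polynomial by the oracle and keeps the terms above degree $2T$ (Appendix A.1).

For bounded $y$, inequality (7) is the uniform expansion asserted in the source. Because it holds for every $y$, we can minimize it directly. A maximum over $u$ gives the enclosing ball in (8), while an average over $u$ gives the variance needed for Theorem 3 (Appendix A.2).

## 4 MINIMAX CERTIFICATES

A *certificate* consists of finitely many laws $\nu_i\in\mathcal M$ and probability weights $\omega_i$. Its mixture and value are

$$
\bar\nu=\sum_i\omega_i\nu_i,\qquad J=\frac{R^\star(\bar\nu)+\tau}{\sum_i\omega_iR^\star(\nu_i)+\tau}. \tag{9}
$$

The *prior* $\pi_i\propto\omega_i\zeta(\nu_i)$ describes the same certificate, since $\omega\mapsto\pi$ is a support-preserving bijection of the probability simplex. The average $\ell_\pi=\sum_i\pi_i\ell_{\nu_i}$ equals $(R_{\bar\nu}+\tau)/\sum_i\omega_i\zeta(\nu_i)$. Its minimizers are therefore the oracles of $\bar\nu$, and

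$$
J=\min_c\ell_\pi(c)\le V_\tau. \tag{10}
$$

### 4.1 Attainment by a Continuation

Call a law *regular* if its degree-$K$ Gram $(m_{i+j})_{i,j=0}^K$ is positive definite. For $t\le T$, the risk on $\mathcal A_t$ involves only shared moments. If one law is regular, all laws thus have the same unique depth-$t$ oracle $p_t^{\rm sh}$. Set $p_{-1}^{\rm sh}=1$. Let $V_\tau^{\rm cont}$ be the infimum of $F$ over the programs $p_K$ reachable from $(p_{T-1}^{\rm sh},p_T^{\rm sh})$ by steps

$$
p_{t+1}=(1+\gamma_t-\eta_t\lambda)p_t-\gamma_tp_{t-1},\qquad \eta_t,\gamma_t\in\mathbb R. \tag{11}
$$

**Theorem 2 (Minimax continuation).** *Let $\mathcal M$ be a nonempty, weakly compact family of laws sharing their moments through degree $2T$. If $\tau>0$, suppose that some member is regular. If $\tau=0$, suppose that $R^\star>0$ throughout $\mathcal M$. Then*

$$
V_\tau^{\rm cont}=V_\tau=\max_{\text{certificates}}J. \tag{12}
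$$

*Some maximizing certificate has at most $r+1$ laws and a regular mixture. The oracles of that mixture at depths $0,\dots,K$ obey (11), and equal $p_t^{\rm sh}$ at every depth $t\le T$.*

We prove the size bound first (Appendix B.2). By (5), at the oracle of any certificate, the gradients of its laws lie in the range of one $K\times d$ matrix. Both terms of $\min\{K,d\}$ come from the shape of that matrix. Compactness then supplies a best certificate. Its oracle must be minimax, because a law with larger loss could be added to improve the certificate.

### 4.2 Sharpness of the Size Bound

Write $J_{\le q}(\mathcal M)$ for the best value of a certificate with at most $q$ laws, chosen anywhere in $\mathcal M$.

**Theorem 3 (Sharp certificate size).** *For every choice of $T,K,[a,b],\tau$ as above, there are compact convex families $\mathcal M_\rho$, $0<\rho\le\rho_0$, of smooth positive densities that share their moments through degree $2T$ and tend to the uniform density as $\rho\downarrow0$, such that*

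$$
V_\tau(\mathcal M_\rho)-1=\rho^2+O(\rho^3),\qquad
V_\tau(\mathcal M_\rho)-J_{\le q}(\mathcal M_\rho)=\rho^2\,\frac{r+1-q}{rq}+O(\rho^3) \tag{13}
$$

*for $1\le q\le r$. In particular, for small $\rho$, no certificate with fewer than $r+1$ laws is maximizing.*

By (7), the leading excess of a certificate is the variance of its points in $\mathsf SU$. For a regular simplex, the largest variance on $q$ points can be read from the diameter, so interior points need no separate treatment (Appendix B.4).

## 5 DISCUSSION

The subspace that controls the movement of the oracle also controls certificate size. Likewise, the estimate that prices a family also prices its certificates. Using each fact twice accounts for the largest savings, which are in Theorems 2 and 3. The table lists the replacements, with appendix labels referring to the source.

| Step | Source | This paper |
|---|---|---|
| Rank | Triangular minors in two cases (A.4) | One degree count |
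| Local price | Taylor expansion and localization of minimizers (A.5), or metric comparison and Hausdorff stability (Proposition E.1) | Freeze the coefficients of one quadratic form |
| Continuity of $R^\star$ | Zeros of orthogonal polynomials and a compact root family (A.1) | Formula (3) and $0\le R^\star\le R(p)$ |
| Size bound | Two Carathéodory arguments, one with a lifted hull and a supporting hyperplane (B.1) | One elimination |
| Duality | Coercivity and the subdifferential of a maximum over a compact family (B.1) | Complete a square |
| Local certificate value | Hessian of $R^\star$ and a third-order remainder lemma (A.5) | Reuse (7) |
| Variance on $q$ points | Move each point to a vertex, merge, and optimize weights (B.5) | Bound pairwise distances |

## AI USE STATEMENT

An AI model wrote this paper, including its proofs. The proofs have not been machine-verified.

## REPRODUCIBILITY STATEMENT

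Together with (2)–(5) and (10), the two appendices prove Theorems 1–3 in full. No step depends on a numerical computation.

## A PROOFS: FIBERS AND LOCAL PRICE

| Result | Proof |
|---|---|
| Theorem 1(a) | Appendix A.1 |
| Theorem 1(b) | Appendix A.2 |
| Theorem 2 | Appendices B.1 to B.3 |
| Theorem 3 | Appendix B.4 |

### A.1 Rank by counting degrees

Equations (3) and (5) give $c(x)-c^0=-H(x)^{-1}B(x-x_0)$. This proves (6) and, by continuity of $H^{-1}$, the formula for $Dc(x_0)$.

The oracle $p=p_{c^0}$ has degree $K$. Otherwise $\lambda p$ would be a nonzero combination of $\lambda,\dots,\lambda^K$, and $g_{x_0}(c^0)=0$ would give $\int(\lambda p)^2d\nu_0\le b\int\lambda p^2d\nu_0=0$, contradicting $H_0\succ0$.

For $v\in\mathbb R^K$, the vector $B^\top v$ lists the coefficients above degree $2T$ of $p\sum_{i=1}^Kv_i\lambda^i$. Degrees add, so $B^\top v=0$ exactly when $v_i=0$ for every $i$ with $i+K>2T$. There are $\min\{K,2K-2T\}=r$ such indices. Hence $B$, $Dc(x_0)$, and $\mathsf S$ have rank $r$. □

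### A.2 One comparison for all programs

Put $x=x_0+\rho u$ and $g=\rho Bu$. Equations (2), (3), and (5) give the exact formula

$$
\ell_x(c^0+e)-1=\frac{e^\top H(x)e+2g^\top e+g^\top H(x)^{-1}g}{\zeta(x)}.
$$

The right side is a quadratic form in $(e,g)$. Its coefficients are rational functions of $x$ with no pole at $x_0$. Freezing them at $x_0$ therefore changes the form by $O(\rho)(\|e\|^2+\|g\|^2)$, uniformly over $u\in U$ and all $e$.

Substitute $e=\rho\sqrt{\zeta_0}H_0^{-1/2}y$ and $g=-\rho\sqrt{\zeta_0}H_0^{1/2}\mathsf Su$. The frozen form equals $\rho^2\|y-\mathsf Su\|^2$. The error is $O(\rho^3)(\|y\|^2+\|\mathsf Su\|^2)$, which is $O(\rho^3)(1+\|y-\mathsf Su\|^2)$ because $\mathsf SU$ is bounded. This proves (7).

Inequality (7) places the rescaled excess between $\phi_-(\|y-\mathsf Su\|^2)$ and $\phi_+(\|y-\mathsf Su\|^2)$, where $\phi_\pm(t)=t\pm C\rho(1+t)$. For $C\rho<1$, both maps are increasing and affine, so they commute with maxima, averages, and minima. As $y$ varies, $c_y$ runs through all programs. Maximizing over $u$ and then minimizing over $y$ proves (8). □

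We may instead average over $u$. By (10), a certificate with prior $\pi$ and moment vectors $x_0+\rho u_i$, $u_i\in U$, then has value

$$
J=1+\rho^2\min_y\sum_i\pi_i\|y-\mathsf Su_i\|^2+O(\rho^3). \tag{A.2.1}
$$

The remainder is at most $C\rho^3(1+\max_U\|\mathsf Su\|^2)$ in absolute value, whatever the certificate.

## B PROOFS: CERTIFICATES, CONTINUATION, AND SHARPNESS

### B.1 Existence of oracles and continuity of their risk

A regular law has $H\succ0$. Formula (3) gives its oracle and shows that $R^\star$ is weakly continuous there. The oracle is a nonzero polynomial, so $R^\star>0$.

If $\nu$ is not regular, a nonzero polynomial of degree at most $K$ vanishes on its support. That support thus consists of at most $K$ points $\lambda_j$, and $p=\prod_j(1-\lambda/\lambda_j)$ is an oracle of risk zero. Continuity at $\nu$ follows from $0\le R^\star(\nu')\le R_{\nu'}(p)\to0$ as $\nu'\to\nu$.

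In both cases of Theorem 2, therefore, $\zeta$ is positive and continuous on $\mathcal M$, and some member is regular.

### B.2 The best certificate is minimax

**Every certificate reduces to $r+1$ laws.** Suppose a prior $\pi$ has more than $r+1$ weights, all positive, and let $c^0$ be an oracle of its mixture. Apply (5) with that mixture as $\nu_0$. The gradients

$$
\nabla\ell_{\nu_i}(c^0)=2B(x_i-x_0)/\zeta(\nu_i)
$$

lie in the range of a $K\times d$ matrix, which has dimension at most $r$. They are affinely dependent, so some $\alpha\ne0$ satisfies

$$
\sum_i\alpha_i=0,\qquad\sum_i\alpha_i\nabla\ell_{\nu_i}(c^0)=0,\qquad\sum_i\alpha_i\ell_{\nu_i}(c^0)\ge0,
$$

where the last condition is arranged by the choice of sign. Increase $t$ from zero until a weight of $\pi'=\pi+t\alpha$ first vanishes. The convex function $\ell_{\pi'}$ still has zero gradient at $c^0$, so

$$
\min\ell_{\pi'}=\ell_{\pi'}(c^0)\ge\ell_\pi(c^0)=\min\ell_\pi.
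$$

Repeating this step leaves at most $r+1$ laws without lowering $J$.

**A best certificate exists and can be taken regular.** By Appendix B.1, the ratio (9) is continuous on the compact product of $\mathcal M^{r+1}$ and the weight simplex. It attains a maximum $J^*$, which by the reduction is the maximum over all certificates. A nonregular mixture has $R^\star=0$ and hence $J\le1$, while a single regular member has $J=1$. We can therefore choose a maximizer $\pi$ with at most $r+1$ laws and a regular mixture $\bar\nu$.

**Its oracle is minimax.** Let $c^0$ be the oracle of $\bar\nu$. Fix $\nu\in\mathcal M$ and put $w=\nabla\ell_\nu(c^0)$. Regularity and convexity give, for some $\kappa>0$ and all $e$,

$$
\ell_\pi(c^0+e)\ge J^*+\kappa\|e\|^2,\qquad \ell_\nu(c^0+e)\ge\ell_\nu(c^0)+w^\top e.
$$

For $\epsilon>0$, the prior $(\pi+\epsilon\delta_\nu)/(1+\epsilon)$ has value at most $J^*$. Completing the square in $e$ yields

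$$
(1+\epsilon)J^*\ge\min_c\,(\ell_\pi+\epsilon\ell_\nu)(c)\ge J^*+\epsilon\,\ell_\nu(c^0)-\frac{\epsilon^2\|w\|^2}{4\kappa}.
$$

Subtract $J^*$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives $\ell_\nu(c^0)\le J^*$ for every $\nu\in\mathcal M$, that is, $F(c^0)\le J^*$.

### B.3 The oracle is a continuation

Let $p_t$ be the depth-$t$ oracle of the regular mixture $\bar\nu$. The form $\langle f_1,f_2\rangle=\int\lambda f_1f_2\,d\bar\nu$ is an inner product on polynomials of degree at most $K$. Stationarity says that $p_t$ is orthogonal to every polynomial of degree below $t$. Since $p_t\ne0$, it has degree $t$, and $p_0,\dots,p_K$ form an orthogonal basis.

For $t<K$ and $j<t-1$, we have $\langle\lambda p_t,p_j\rangle=\langle p_t,\lambda p_j\rangle=0$. Hence

$$
\lambda p_t=\beta_+p_{t+1}+\beta_0p_t+\beta_-p_{t-1},
$$

with $\beta_-=0$ when $t=0$. Comparing degrees gives $\beta_+\ne0$, and evaluating at zero gives $\beta_++\beta_0+\beta_-=0$. This is (11) with $\eta_t=-1/\beta_+$ and $\gamma_t=\beta_-/\beta_+$.

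The mixture has the shared moments, so $p_t=p_t^{\rm sh}$ for $t\le T$. Thus $p_K=p_{c^0}$ is reachable from the common prefix. By (10) and Appendix B.2,

$$
J^*\le V_\tau\le V_\tau^{\rm cont}\le F(c^0)\le J^*.
$$

This proves Theorem 2 and shows that both infima are attained. □

### B.4 Sharpness from the diameter

Let $\nu_0$ be uniform on $[a,b]$, and take its moments through degree $2T$ as the shared ones. Its degree-$2K$ Gram is invertible. Each $u\in\mathbb R^d$ therefore determines a unique polynomial $f_u$ of degree at most $2K$, linear in $u$, with

$$
\int\lambda^hf_u\,d\nu_0=\begin{cases}0,&0\le h\le2T,\\ u_h,&2T<h\le2K.\end{cases}
$$

For small $u$, the measure $(1+f_u)\nu_0$ is a law with a positive polynomial density and moment vector $x_0+u$. So $x_0$ is interior, and Theorem 1 applies because $\nu_0$ is regular.

Since $\mathsf S$ has rank $r$, we can choose $r+1$ vectors whose images are the vertices of a regular simplex with squared edge length $2(r+1)/r$. Let $U$ be their convex hull and set

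$$
\mathcal M_\rho=\{(1+\rho f_u)\nu_0:u\in U\}.
$$

For small $\rho$, this is a compact convex family of smooth positive densities with the shared moments. The densities converge uniformly to that of $\nu_0$.

The diameter of the simplex $\mathsf SU$ is its edge length. For any points $s_1,\dots,s_q\in\mathsf SU$ and any prior $\pi$,

$$
\min_y\sum_i\pi_i\|y-s_i\|^2=\frac12\sum_{i\ne j}\pi_i\pi_j\|s_i-s_j\|^2\le\frac{r+1}{r}\Bigl(1-\sum_i\pi_i^2\Bigr)\le\frac{r+1}{r}\Bigl(1-\frac1q\Bigr).
$$

The first two expressions both equal $\sum_i\pi_i\|s_i\|^2-\|\sum_i\pi_is_i\|^2$, and the last step is Cauchy–Schwarz. Equal weights on $q$ distinct vertices give equality throughout. Since (A.2.1) is uniform over certificates,

$$
J_{\le q}(\mathcal M_\rho)=1+\rho^2\,\frac{r+1}{r}\Bigl(1-\frac1q\Bigr)+O(\rho^3),\qquad1\le q\le r+1.
$$

Theorem 2 now gives $V_\tau(\mathcal M_\rho)=J_{\le r+1}(\mathcal M_\rho)=1+\rho^2+O(\rho^3)$, and subtraction proves (13). At $q=r$ the gap is $\rho^2/r^2+O(\rho^3)$, which is positive for small $\rho$. Every maximizing certificate then needs at least $r+1$ laws. □
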